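# Network Estimation From Binary-Valued Observations Under Gaussian Disturbances of Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network display binary outputs, obtained by thresholding a function of the previous outputs plus a disturbance. We ask whether one trajectory determines the network when the disturbances are correlated across agents and over time in an unknown way, and no input or covariate is available. The disturbance is stationary and Gaussian, with unit variances, a spectrum bounded away from zero, and correlations tending to zero. No parametric form is imposed on its covariance or on the interactions. We prove that every network is globally identifiable, together with the covariance, if the correlations connect all agents and do not decay exponentially. With no condition on the rate of decay, the same holds for all covariances outside a negligible set, although exceptions exist. A minimum-distance estimator is strongly consistent at identifiable parameters whose lag-$l$ correlations are $O(l^{-\alpha})$ for some $\alpha>0$. If $\alpha>1$ and a generic regularity condition holds, its error after $k$ observations is $O(\sqrt{\log k/k})$ almost surely.

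## I. Introduction

Two agents that act alike may influence each other, or they may respond to an unrecorded common cause. Network estimation usually excludes the second explanation by assumption. Xing, He, Fang, and Johansson [1] studied agents that exchange binary outputs. They proved identifiability and gave a consistent recursive algorithm for independent standard Gaussian disturbances, and they proposed more general disturbances as future work.

For linear dynamics, some restriction on the correlations is unavoidable. Suppose that $Y_k=AY_{k-1}+D_k$ is stationary and Gaussian. For any stable $A'$, the process $D'_k=Y_k-A'Y_{k-1}$ is also stationary and Gaussian. If the disturbance spectrum is unknown, the data therefore cannot distinguish $A$ from $A'$. This paper shows that binary dynamics behave differently.

### A. Motivating Examples

*Example 1 (Boolean networks in a shared environment).* Genes and neurons are affected by their regulators and also by fluctuations of their surroundings. Thresholded Gaussian inputs alone can produce strongly correlated spike trains [2]. One would like to recover the regulatory functions without modeling the surroundings.

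*Example 2 (Binary choices with common shocks).* Individuals respond to the earlier choices of others, and also to persistent tastes and shared news. The effect of an intervention depends on which mechanism produces the observed correlations [3]–[5].

### B. Related Work

Identification with quantized observations commonly uses designed or observed inputs [6]. For binary autoregressions, Franchi and Truquet [7] estimate a multivariate probit model with a contemporaneous correlation matrix. De Jong and Woutersen [8] treat a scalar model semiparametrically, using covariates. For panel data under weak assumptions, [9] and [10] characterize identified sets. The closest exact result known to us is due to Slud [11]: a clipped stationary Gaussian sequence that is not independent is never a finite-order Markov chain. This separates pure confounding from pure state dependence for one agent. Here both mechanisms may be present in both competing networks.

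Our proof borrows two classical ideas. Distant correlations between functions of a Gaussian process are governed by their linear parts [12], and extreme values of a covariate can identify a model [13]. The new step is to show that the first fact supplies the covariate needed for the second.

### C. Contributions

All results concern the Gaussian class of Assumption 1.

1. Every network is identifiable if the disturbance correlations connect the agents and do not decay exponentially (Theorem 2). The competing model may be any member of the class.
2. For all covariances outside a negligible set, every network is identifiable, however fast the correlations decay (Theorem 3).
3. We construct an estimator that is strongly consistent at identifiable parameters with polynomially decaying correlations. We also give its rate at regular parameters, which are generic among those with summable correlations (Theorems 4–6).

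### D. Outline

Section II states the problem. Section III treats stability and identifiability, and Section IV treats estimation. Section V concludes. The longer proofs are in the appendices.

We write $|\cdot|$ for the largest absolute entry, and $\Phi,\phi$ for the standard Gaussian distribution function and density. A *site* is a pair $a=(k,i)$ of a time and an agent, and $a+l=(k+l,i)$. The shift is $(T^lz)_a=z_{a+l}$. An *observable* $F$ is a real function of finitely many outputs, and $F^l=F\circ T^l$. Constants $C$ may change from line to line.

## II. Problem Formulation

### A. Problem

Consider $n$ agents with outputs $S_k\in\{0,1\}^n$ and dynamics

$$S_{k,i}=\mathbb I\big[h_i(S_{k-1})+D_{k,i}\ge0\big],\tag{1}$$

where $h:\{0,1\}^n\to\mathbb R^n$ is arbitrary. The model of [1] has $h(s)=As-c$, with weighted adjacency matrix $A$ and threshold vector $c$.

**Assumption 1.** The process $\{D_k\}_{k\in\mathbb Z}$ is stationary and Gaussian, with zero means and unit variances. Its covariance, written $R_{ab}=\mathbb E D_aD_b$ or $R(l)=\mathbb E D_lD_0^T$, satisfies

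i) $R(l)\to0$ as $l\to\infty$;

ii) $R\succeq\lambda I$ for some $\lambda>0$, meaning that all finite principal submatrices satisfy this inequality.

The unit variances fix the scale, which is not identifiable [1, Proposition 1]. We call $R$ and $\theta=(h,R)$ *admissible* if Assumption 1 holds. The coordinates of $R$ are its *free entries*: $R_{ij}(0)$ for $i<j$, and $R_{ij}(l)$ for $l\ge1$. The norm $\|\theta\|$ is the supremum of the absolute values of $h$ and of these entries.

The problem is to recover $\theta$ from one trajectory of (1).

### B. Motivating Examples Revisited

Example 2 corresponds to affine $h$. In Example 1, taking $h_i(s)=\pm\Phi^{-1}(1-\epsilon)$ gives an arbitrary Boolean network with correlated perturbations of intensity $\epsilon\in(0,1/2)$.

More generally, an unknown nondecreasing transformation of each $D_{k,i}$, depending only on $i$, can be absorbed into $h_i$ if both outputs remain possible from every state. The quantity to be recovered is then $\Phi(h_i(s))$. This is the probability that agent $i$ displays 1 when the previous state is externally set to $s$.

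## III. Model Analysis

### A. Stability of Observation Sequences

Fix $\bar h>\max_s|h(s)|$ and $\sigma>0$ with $R\succeq2\sigma^2I$. We may write $D=X+\sigma W$, where $W$ is standard white noise and $X$ is an independent Gaussian process with covariance $\Sigma=R-\sigma^2I$.

As a tool for the proofs, we also consider (1) with $D+m$ in place of $D$. The *input* $m\in\ell^\infty$ is a bounded deterministic array indexed by sites. The data always have $m=0$.

**Theorem 1 (Stability).** *Under Assumption 1, for every input, (1) has an almost surely unique solution indexed by $\mathbb Z$. Any trajectory started at time 0 agrees with it after an almost surely finite time. For $m=0$, the solution is stationary and ergodic.*

*Proof.* Call $k$ a *reset* if $|D_{k,i}+m_{k,i}|>\bar h$ for all $i$. At a reset, $S_k$ does not depend on $S_{k-1}$. Given $X$, resets occur independently, each with probability at least $p_0=\Phi(-\bar h/\sigma)^n$. Hence there are infinitely many in both directions, which proves the first two claims. For $m=0$, the solution is a shift-equivariant function of $D$, and $D$ is mixing by Assumption 1 i). ∎

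Write $\mathbb P_m$ and $\mathbb E_m$ for probability and expectation with input $m$, omitting the subscript when $m=0$. The *response* of an observable is

$$\hat F_a(m)=\frac{\partial}{\partial m_a}\mathbb E_mF.$$

Appendix A shows that $\hat F(m)$ exists and belongs to $\ell^1$.

**Lemma 1.** *Under Assumption 1, for every input $m$, the responses $\hat F(m)$ form a dense subspace of $\ell^1$.*

*Proof.* See Appendix B. ∎

### B. Identifiability

By Theorem 1, one infinite trajectory determines the law of the stationary solution.

**Definition 1.** An admissible $\theta$ is *identifiable* if no other admissible parameter gives the same law.

**Lemma 2.** *If the admissible parameters $(h,R)$ and $(h',R)$ give the same law, then $h=h'$.*

*Proof.* See Appendix B. ∎

It remains to determine $R$. Join agents $i$ and $j$ if $R_{ij}(l)\ne0$ for some $l\in\mathbb Z$. Call the connected components *groups*, and let $R_U(l)$ be the block of $R(l)$ belonging to a group $U$.

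**Assumption 2.**

i) $R$ does not decay exponentially, that is, $\limsup_{l\to\infty}|R(l)|^{1/l}=1$.

ii) There is $C$ such that $|R(l)|\le C|R_U(l)|$ for all $l$ and all groups $U$.

Condition ii) is automatic when there is only one group.

**Theorem 2 (Identifiability).** *Under Assumptions 1 and 2, $(h,R)$ is identifiable for every $h$. In particular, every pair $(A,c)$ is identifiable.*

*Proof.* See Appendix C. ∎

**Remark 1.** Condition i) says that $D$ has no real analytic spectral density. The theorem covers a long-memory common factor acting on every agent, added to ARMA noise with positive definite spectral density. It also covers independent fractional Gaussian noises with a common Hurst index above $1/2$.

**Remark 2.** The idea of the proof is that a distant observation acts as a very small input. Two models with the same law must respond to it in the same way. Analyticity extends this agreement to arbitrarily large inputs, under which the bounded interactions no longer hide $R$.

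To drop Assumption 2, we use a notion of small set in the spirit of Aronszajn [14]. Call a Borel set of covariances *thin* if there is a coordinate axis such that the set meets each line parallel to that axis in a countable set. A set is *negligible* if countably many thin sets cover it.

**Theorem 3 (Identifiability for almost every disturbance).** *There is a negligible set such that, for every admissible $R$ outside it, $(h,R)$ is identifiable for every $h$.*

*Proof.* See Appendix D. ∎

**Remark 3.** By Fubini's theorem, a negligible set has probability zero whenever the free entries are independent and atomless. For example, let the free entries at lag $l$ be uniform on $[-\epsilon_l,\epsilon_l]$, where $\epsilon_l>0$ and $2n\sum_{l\ge0}\epsilon_l<1$. Then almost surely all networks are identifiable, however fast $\epsilon_l$ decreases.

**Proposition 1.** *Neither part of Assumption 2 can be omitted from Theorem 2.*

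*Proof.* Let $n=2$ and $h=0$, and let the only nonzero free entry be $R_{21}(1)=\gamma\in(0,1)$. The pairs $(S_{k-1,1},S_{k,2})$ are independent. Each consists of two fair bits that agree with probability $\frac12+\frac1\pi\arcsin\gamma$. If $\Phi(\beta)$ equals this number, the same law arises from white noise with $h'_1=0$ and $h'_2(s)=\beta(2s_1-1)$. Here ii) holds and i) fails.

Now add to both models the same isolated agent, with an independent long-memory disturbance. Then i) holds and ii) fails. ∎

## IV. Network Estimation

### A. An Objective Function and Its Growth

List the indicators of the events $\{(S_{-j},\dots,S_0)=w\}$ in order of length as $F_1,F_2,\dots$. Thus $F_q$ depends only on times in $(-q,0]$. Let $\Lambda(\theta)$ be the collection

$$\mu_q=\mathbb E F_q,\qquad \gamma_{qq'}(l)=\operatorname{Cov}(F_q,F_{q'}^{-l}),\qquad q,q'\ge1,\quad l\ge0,$$

with norm

$$\|\Lambda\|_*=\sup_{q,q',l}\max\left\{\frac{|\mu_q|}{q!},\ \frac{|\gamma_{qq'}(l)|}{\max(q,q')!}\right\}.$$

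For the true parameter $\theta^*$, the objective function is $Q(\theta)=\|\Lambda(\theta)-\Lambda(\theta^*)\|_*$. It vanishes exactly when the two laws agree. We use it on the increasing compact sets

$$\mathcal K_M=\{\theta:\ \max_s|h(s)|\le M,\ R\succeq I/M,\ |R(l)|\le Ml^{-1/M}\text{ for }l\ge1\},\qquad M\in\mathbb N.$$

For a direction $\delta=(\delta h,\delta R)\in\ell^\infty$, put

$$\dot{\mathbb E}F[\delta]=\nabla_h\mathbb EF\cdot\delta h+\frac12\sum_{a,b}\delta R_{ab}\,\frac{\partial^2\mathbb E_mF}{\partial m_a\partial m_b}\bigg|_{m=0}.\tag{2}$$

Appendix A shows that this is the derivative of $\mathbb EF$ in $\theta$. Call $\theta$ *regular* if no $\delta\ne0$ makes (2) vanish for all $F$. Let $\Omega$ be the set of admissible summable covariances, an open convex subset of $\ell^1$.

**Theorem 4 (Regularity).**

*i) If $\theta^*\in\mathcal K_M$ is regular, there is $C$ such that $\|\theta-\theta^*\|\le CQ(\theta)$ for all $\theta\in\mathcal K_M$ near $\theta^*$.*

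*ii) Suppose that none of the functions $s\mapsto|h_i(s)|$ is constant. Then the set of $R\in\Omega$ for which $(h,R)$ is not regular is closed in $\Omega$, nowhere dense and negligible. It does not contain white noise.*

*Proof.* See Appendix E. ∎

For $h(s)=As-c$, the condition in ii) holds for almost every $(A,c)$. It also holds whenever each row of $A$ has at least two nonzero entries.

### B. Network Estimation Algorithm

Set the unavailable outputs at negative times to zero. For $H=F_q$ and $H=F_qF_{q'}^{-l}$, form the running averages

$$\bar H_k=\bar H_{k-1}+\frac1k\big(H^k-\bar H_{k-1}\big),\qquad \bar H_0=0.$$

Define $\hat\Lambda_k$ by replacing $\mathbb EF_q$ and $\mathbb E[F_qF_{q'}^{-l}]$ with these averages for $q,q'\le\log k$ and $l\le\sqrt k$. Set its other entries to zero, and let $Q_k(\theta)=\|\Lambda(\theta)-\hat\Lambda_k\|_*$.

Let $M_k$ be the least $M\le k$ with $\min_{\mathcal K_M}Q_k\le1/\log k$, or $k$ if there is none. The estimate is any

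$$\hat\theta_k=(\hat h,\hat R)\in\operatorname*{argmin}_{\theta\in\mathcal K_{M_k}}Q_k(\theta).\tag{3}$$

In the affine model, take $\hat c=-\hat h(0)$ and $\hat a_{ij}=\hat h_i(e_j)-\hat h_i(0)$.

**Remark 4.** The algorithm needs no known bound on the parameters or on the decay rate. Unlike the algorithm of [1], it includes a nonconvex minimization, and we make no claim about its computational cost.

### C. Asymptotic Properties

**Theorem 5 (Strong consistency).** *Let $\theta^*=(h^*,R^*)$ be admissible and identifiable, with $|R^*(l)|=O(l^{-\alpha})$ for some $\alpha>0$. Then $\|\hat\theta_k-\theta^*\|\to0$ almost surely, from any initial state.*

**Theorem 6 (Convergence rate).** *If, in addition, $\theta^*$ is regular and $\alpha\ne1$, then*

$$\|\hat\theta_k-\theta^*\|=O\big(k^{-\min(\alpha,1)/2}\sqrt{\log k}\big)\quad\text{almost surely}.$$

*Proof of Theorems 5 and 6.* See Appendix F. ∎

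## V. Conclusion

Under Assumption 1, binary observations separate interaction from confounding for every network, provided the covariance satisfies Assumption 2 or avoids a negligible set. At identifiable regular parameters with $\alpha>1$, the unknown covariance costs at most a logarithmic factor relative to the rate $k^{-1/2}$.

We have not classified the exceptions. In particular, Theorem 3 does not decide global identifiability for a prescribed exponentially decaying covariance, or for an ARMA family of fixed order. A computationally efficient estimator also remains to be found.

## Appendix A: Basic Estimates

Let $\Psi_F(z)$ be the conditional expectation of $F$ given $X+m=z$, so that $\mathbb E_mF=\mathbb E\Psi_F(X+m)$. If $F$ depends on the finite set of times $K$, let $d(a)$ be the distance from the time of $a$ to $K$.

**Lemma 3.** *There are $\eta>0$, $\kappa\in(1-p_0,1)$ and $C_0$, depending only on $n,\bar h,\sigma$, with the following properties. If $|F|\le1$, then $\Psi_F$ extends holomorphically to the tube $\sup_a|\operatorname{Im}z_a|<\eta$, and to complex $h$ within $\eta$ of the given one. On this domain:*

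*i) $|\Psi_F|\le C_0^{|K|}$, and changing $z$ only at sites with $d(a)\ge d$ changes $\Psi_F$ by at most $C_0^{|K|}\kappa^d$.*

*ii) Each derivative of order at most four in $(h,z)$ is bounded by $C_0^{|K|}\kappa^{d}$, where $d$ is the largest $d(a)$ among the differentiated sites, or $0$ if there are none.*

*iii) If $F,G$ are bounded by one and depend on times in $[-q,q]$, $q\ge1$, then $|\Psi_{FG^l}-\Psi_F\Psi_{G^l}|\le C_0^q\kappa^l$ for $l\ge0$.*

*Proof.* Given $z$, the outputs form a Markov chain with transition matrices

$$P(z_k)(s,s')=\prod_i\Phi\big((2s'_i-1)(h_i(s)+z_{k,i})/\sigma\big).$$

For real $z_k$, the column indexed by $s'_i=\mathbb I[z_{k,i}\ge0]$ has all entries at least $p_0$. Thus $P(z_k)$ contracts the $\ell^1$ norm of row vectors with zero sum by the factor $1-p_0$.

The rows still sum to one for complex arguments, and $\phi$ is bounded on horizontal strips. For small $\eta$, the contraction therefore persists on the complex domain, with factor $\kappa=1-p_0/2$.

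Put $P_{j,k}=P(z_{j+1})\cdots P(z_k)$. The rows of $P(z_j)-I$ have zero sum, so $P_{j-1,k}-P_{j,k}=O(\kappa^{k-j})$. Differences between rows of $P_{j,k}$ satisfy the same bound. Hence these products are uniformly bounded, and every row of $P_{j,k}$ is within $C\kappa^{k-j}$ of a limit $\pi_k(z)$. For $K=\{k_1<\dots<k_r\}$,

$$\Psi_F=\sum_{s^1,\dots,s^r}F(s^1,\dots,s^r)\,\pi_{k_1}(s^1)\prod_{j<r}P_{k_j,k_{j+1}}(s^j,s^{j+1}).$$

Each factor is determined up to $O(\kappa^d)$ by its last $d$ matrices, which gives i). Replacing the rows of the factor between $F$ and $G^l$ by their limit gives iii).

Let $\Psi_F^{(d)}$ be $\Psi_F$ with the coordinates at distance at least $d$ set to zero. Cauchy's estimates for $\Psi_F$ and $\Psi_F-\Psi_F^{(d)}$ give ii), after halving $\eta$. ∎

We use two standard Gaussian identities [15]. Let $\Sigma_t=(1-t)\Sigma+t\Sigma'$, and let $X^{[t]}=tX+\sqrt{1-t^2}\,\tilde X$ for an independent copy $\tilde X$. For bounded functions with bounded first and second derivatives,

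$$\mathbb E_{\Sigma'}\Psi-\mathbb E_\Sigma\Psi=\frac12\int_0^1\sum_{a,b}(\Sigma'-\Sigma)_{ab}\,\mathbb E_{\Sigma_t}\partial_a\partial_b\Psi\,dt,\tag{4}$$

$$\operatorname{Cov}(\Psi(X),\Xi(X))=\int_0^1\sum_{a,b}\Sigma_{ab}\,\mathbb E\big[\partial_a\Psi(X)\,\partial_b\Xi(X^{[t]})\big]\,dt.\tag{5}$$

They extend to our functions through the truncations $\Psi_F^{(d)}$. For complex arguments, $\mathbb E_m$ denotes the holomorphic extension, and covariances are taken without conjugation.

By (5) and Lemma 3, for $F,G$ as in iii) and uniformly in $m$ in the tube,

$$|\operatorname{Cov}_m(F,G^l)|\le C^q\omega(l),\qquad \omega(l):=\sum_{j\in\mathbb Z}\kappa^{|j|/2}|R(l+j)|\longrightarrow0.\tag{6}$$

Applying (4) once and then twice along segments in $\mathcal K_M$ gives, for $|F|\le1$,

$$\begin{aligned}|\mathbb E_{\theta'}F-\mathbb E_\theta F|&\le C^{|K|}\|\theta'-\theta\|,\\ |\mathbb E_{\theta'}F-\mathbb E_\theta F-\dot{\mathbb E}_\theta F[\theta'-\theta]|&\le C^{|K|}\|\theta'-\theta\|^2.\end{aligned}\tag{7}$$

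## Appendix B: Proofs of Lemmas 1 and 2

Fix an input $m$. For a word $w=(w_k,\dots,w_t)$ of states, define

$$\Pi_w(z)=\prod_{j=k+1}^tP(z_j)(w_{j-1},w_j),\qquad p(w)=\mathbb E\Pi_w(X+m).$$

Let $\nu_w$ be the law of $X$ reweighted by $\Pi_w(X+m)/p(w)$. Then

$$\mathbb P_m(S_{k:t}=w)=r(w)p(w),\qquad r(w):=\mathbb E_{\nu_w}\pi_k(X+m)(w_k)\in(0,1].$$

Prékopa's theorem [16] states that marginals of log-concave functions are log-concave. In particular, the Gaussian probability of a translated box is log-concave in the translation. Since $p(w)$ is the probability of an orthant whose corner is affine in $(h,m)$, it is log-concave in $(h,m)$. The next lemma controls the remaining factor.

**Lemma 4.** *There is $r_0>0$, depending only on $\theta$ and $\|m\|_\infty$, such that for every word on $[t-2N,t]$, at most $N/10$ times $k\in(t-2N,t-N]$ have $r(w_{k:t})<r_0$.*

*Proof.* Jensen's inequality and $\log\Phi(x)\ge-C(1+x^2)$ give $p(w)\ge e^{-2CN}$. The ratios $p(w_{k-1:t})/p(w_{k:t})$ are at most one, and their product over the stated range is at least $p(w)$. Thus all but $N/10$ of them are at least $\epsilon=e^{-20C}$.

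Such a ratio is the mean of $P(X_k+m_k)(w_{k-1},w_k)$ under $\nu_{w_{k:t}}$. This entry is therefore at least $\epsilon/2$ with probability at least $\epsilon/2$. On that event, every entry in column $w_k$, and hence $\pi_k(w_k)$, is at least $\Phi(\Phi^{-1}(\epsilon/2)-2\bar h/\sigma)^n$. ∎

A tilde will denote a second system with the same $R$. Suppose that the random word $w=\tilde S_{k:t}$ satisfies $\tilde p(w)\le L\,r(w)p(w)$ with probability at least $0.8$. Since $\tilde{\mathbb P}(\tilde S_{k:t}=w)\le\tilde p(w)$, every event $B$ on $[k,t]$ then satisfies

$$\tilde{\mathbb P}(B)\le0.2+L\,\mathbb P_m(B).\tag{8}$$

**Proof of Lemma 2.** Here $m=0$. Suppose that $h'_i(s)>h_i(s)$ for some $i,s$, exchanging the systems if necessary. For a large integer $J$, let $\tilde h=h+\sqrt J(h'-h)$.

Let $B_j$ be the complement of $\{S_{j-1}=s,\ S_{j,i}=0\}$. Its probability is some $q_0<1$. By (6), we can choose $J$ times so far apart that the intersection $B$ of the corresponding events has $\mathbb P(B)\le2q_0^J$. On the other hand, $\tilde{\mathbb P}(B)\ge1-J\Phi(-\tilde h_i(s))\ge1/2$.

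Choose $t,N$ so that $B$ depends on $[t-N,t]$. Apply Lemma 4 to both $h$ and $h'$, and average over $k$. For some $k\le t-N$, the word $w=\tilde S_{k:t}$ has $r(w),r'(w)\ge r_0$ with probability at least $0.8$. For such words, $rp=r'p'$ implies $p'/p\le1/r_0$. Log-concavity gives

$$\tilde p\le p\,(p'/p)^{\sqrt J}\le r_0^{-\sqrt J-1}\,rp.$$

Now (8) yields $0.3\le2r_0^{-\sqrt J-1}q_0^J$, which is false for large $J$. ∎

**Proof of Lemma 1.** By the Hahn–Banach theorem, it suffices to exclude a nonzero $u\in\ell^\infty$ such that

$$\sum_au_a\hat F_a(m)=0\quad\text{for all }F.\tag{9}$$

If $u$ is nonzero at an earliest time, choose a site $a$ at that time with $u_a\ne0$. For $F=S_a$, the sum is $u_a\hat F_a(m)\ne0$. We may therefore assume that $u$ has nonzero entries arbitrarily far in the past. Below, $C$ does not depend on $J$.

*Step 1: A rare event.* Put $u_*=\limsup_{k\to-\infty}|u_k|$ and $q_0=\Phi(\bar h+\|m\|_\infty)<1$. Choose $J$ sites with $u_a\ne0$ and $|u_a|\ge u_*/2$. Let $B$ be the event that $S_a=\mathbb I[u_a>0]$ at all of them. By (6), they can be chosen so that $\mathbb P_m(B)\le2q_0^J$.

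Let $u_{\min}$ be the least $|u_a|$ among these sites. Put $v=\sqrt J\,u/u_{\min}$, and give the second system the input $m+v$. Then $\tilde{\mathbb P}(B)\ge1/2$ for large $J$.

Choose $t,N$ so that $B$ depends on $[t-N,t]$ and $|v_j|\le3\sqrt J$ for all $j\le t-N$. By Lemma 4, there is $k\le t-N$ such that $r(\tilde S_{k:t})\ge r_0$ with probability at least $0.9$.

*Step 2: Decomposition into boxes.* Cut the real line at $\pm\bar h$ and at all the points $-h_i(s)$. Let $Z$ record the last reset $k-\iota\le k$ of the system with input $m$. Let it also record the interval containing $D_a+m_a$ at each site with time in $[k-\iota,k]$. Then $Z$ determines $S_k$, and each event $\{Z=\zeta\}$ is a box. Moreover,

$$\mathbb P(\iota\ge j\mid X)\le\kappa^j,\qquad \mathbb P(Z=\zeta\mid X)\ge\exp\Big(-C\sum_{j=0}^{\iota(\zeta)}(1+|X_{k-j}|^2)\Big).$$

Fix a word $w$ on $[k,t]$. For each $\zeta$ that gives $S_k=w_k$, the function

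$$f_\zeta(\tau)=\mathbb E\big[\mathbb P(Z=\zeta\mid X)\,\Pi_w(X+m+\tau v)\big]$$

is log-concave. Thus $f'_\zeta(0)\ge f_\zeta(0)\log(f_\zeta(1)/f_\zeta(0))$. We have $f_\zeta(0)\le p(w)$, and Jensen's inequality gives

$$\log f_\zeta(1)\ge\log\tilde p(w)-C\sum_{j=0}^{\iota(\zeta)}\big(1+\mathbb E_{\tilde\nu_w}|X_{k-j}|^2\big).$$

The numbers $f_\zeta(0)$ sum to $rp$, and those with $\iota(\zeta)\ge j$ sum to at most $\kappa^jp$. Summing over $\zeta$, we obtain

$$\mathbb E[\pi_k(w_k)\,\partial_v\Pi_w]\ge rp\log\frac{\tilde p}{p}-Cp\,Y(w),\qquad Y(w):=\sum_{j\ge0}\kappa^j\big(1+\mathbb E_{\tilde\nu_w}|X_{k-j}|^2\big),$$

where $\pi_k$ and $\Pi_w$ are evaluated at $X+m$.

*Step 3: Contradiction.* Apply (9) to the indicator of $w$. The left side of the last inequality equals $-\mathbb E[\Pi_w\,\partial_v\pi_k(w_k)]$, which is at most $C\sqrt J\,p$ by Lemma 3. Hence

$$\log(\tilde p/p)\le C(\sqrt J+Y)/r.$$

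Since $\sum_w\Pi_w=2^n$, we have $\mathbb EY(\tilde S_{k:t})\le\sum_w\tilde p(w)Y(w)\le C$. By Markov's inequality, $Y(\tilde S_{k:t})\le10C$ with probability at least $0.9$. So (8) holds with $L=e^{C\sqrt J}$. This gives $0.3\le2e^{C\sqrt J}q_0^J$, which is false for large $J$. ∎

## Appendix C: Proof of Theorem 2

Let $(h',R')$ be admissible and give the same law as $(h,R)$. Choose $\bar h$ and $\sigma$ to serve both systems. Primes refer to the second system.

*Step 1: Distant correlations.* Put $\varepsilon(l)=\max(|R(l)|,|R'(l)|)\le1$. This step uses only that $\varepsilon$ does not decay exponentially.

For each $j\ge1$, choose $N\ge j$ with $\varepsilon(N)>e^{-N/(2j)}$. Let $L_j$ maximize $\varepsilon(l)e^{-|l-N|/j}$ over $\mathbb Z$. Then $L_j>N/2$, and $\varepsilon_j=\varepsilon(L_j)$ satisfies

$$\varepsilon(L_j+l)\le\varepsilon_je^{|l|/j}\quad(l\in\mathbb Z),\qquad\text{so}\quad\varepsilon_j\ge e^{-L_j/j}.\tag{10}$$

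Fix a free ultrafilter on $\mathbb N$ and write $\operatorname{Lim}$ for the limit along it. Define

$$\rho_{ab}=\operatorname{Lim}\frac{R_{a,b+L_j}}{\varepsilon_j},\qquad \rho'_{ab}=\operatorname{Lim}\frac{R'_{a,b+L_j}}{\varepsilon_j},\qquad \bar m_a=\operatorname{Lim}m_{a+L_j}.$$

The arrays $\rho,\rho'$ have entries bounded by one, and they are not both zero. The map $m\mapsto\bar m$ is a linear contraction of $\ell^\infty$.

We claim that, for bounded $m$ in the tube,

$$\operatorname{Lim}\ \varepsilon_j^{-1}\operatorname{Cov}_m(F,G^{L_j})=\sum_{a,b}\hat F_a(m)\,\rho_{ab}\,\hat G_b(\bar m),\tag{11}$$

and that the quotients on the left are bounded uniformly in $m$ and $j$.

By (10), $\kappa^{L_j}/\varepsilon_j\to0$, so the error in Lemma 3 iii) can be ignored. By (5), the remaining quotient is

$$\sum_{a,b}\frac{\Sigma_{a,b+L_j}}{\varepsilon_j}\int_0^1\mathbb E\Big[\partial_a\Psi_F(X+m)\ (\partial_b\Psi_G)\big(T^{L_j}(X^{[t]}+m)\big)\Big]dt.$$

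If $a,b$ have times $k,k'$, the summand is bounded by $C(\kappa e^{1/j})^{|k|+|k'|}$. This gives the uniform bound and allows $\operatorname{Lim}$ to pass through the sum.

For fixed $a,b$, the expectation differs from $\hat F_a(m)\hat G_b(T^{L_j}m)$ by a covariance. This covariance tends to zero uniformly in $t$, by (5) applied to $(X,\tilde X)$ and Assumption 1 i). Finally, $\hat G_b$ is continuous under bounded pointwise convergence, by Lemma 3. This proves (11).

Apply (11) to both systems at $m=0$. If one of $\rho,\rho'$ were zero, Lemma 1 would force the other to be zero. So both are nonzero. By (10), this also proves the following fact, which is used in Appendix D:

$$\text{for equal laws, $R$ decays exponentially if and only if $R'$ does.}\tag{12}$$

*Step 2: Matched inputs persist along a flow.* Call real inputs $(m,m')$ *matched* if $\mathbb E_mF=\mathbb E'_{m'}F$ for all $F$. The pair $(0,0)$ is matched. Given a matched pair and an observable $G$, solve

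$$\frac{dm}{d\tau}=\rho\,\hat G(\bar m),\qquad \frac{dm'}{d\tau}=\rho'\,\hat G'(\bar m')\tag{13}$$

with that pair as initial value. By Lemma 3, the right sides are bounded holomorphic maps from the tube in $\ell^\infty$ to $\ell^\infty$. Picard iteration gives a holomorphic solution on a disc $|\tau|<\tau_0$, which is real for real $\tau$.

Set $\Delta_F(\tau)=\mathbb E_{m(\tau)}F-\mathbb E'_{m'(\tau)}F$. By (11),

$$\frac{d\Delta_F}{d\tau}=\operatorname{Lim}\ \varepsilon_j^{-1}\Big[\operatorname{Cov}_{m(\tau)}(F,G^{L_j})-\operatorname{Cov}'_{m'(\tau)}(F,G^{L_j})\Big].\tag{14}$$

Suppose that every $\Delta_F$ vanishes at zero to order at least $p$. This is true for $p=1$. The bracket in (14) equals

$$\Delta_{FG^{L_j}}-\Delta_F\,\mathbb E_{m(\tau)}G^{L_j}-\Delta_{G^{L_j}}\,\mathbb E'_{m'(\tau)}F,$$

so it too vanishes to order $p$. The quotients in (14) are holomorphic and uniformly bounded on the disc. By the Schwarz lemma they are at most $C|\tau/\tau_0|^p$, uniformly in $j$. The same bound holds for their limit, so $\Delta_F$ vanishes to order $p+1$.

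By induction, every $\Delta_F$ is identically zero. Hence the solution of (13) is matched for all real $|\tau|<\tau_0$.

*Step 3: Matched inputs can be made large.* For a matched pair,

$$\Phi(m_a-\bar h)\le\mathbb E_mS_a=\mathbb E'_{m'}S_a\le\Phi(m'_a+\bar h).$$

By symmetry, $\|m-m'\|_\infty\le2\bar h$.

Since $\rho\ne0$, Assumption 2 ii) implies that $\rho$ has a nonzero row in every group. Choose a finitely supported $y$ such that $x^0=\rho y$ is nonzero at a selected site in each group. Let $\epsilon>0$ be smaller than $|x^0_a|$ at all the selected sites. Define

$$\mathcal I=\{\tau\ge0:\ \text{some matched pair satisfies }\|m-\tau x^0\|_\infty\le\epsilon\tau\}.$$

This set contains zero. It is closed, because bounded sequences of matched pairs have pointwise convergent subsequences, whose limits are matched by Lemma 3.

It has no largest element. Indeed, let $(m,m')$ correspond to $\tau\in\mathcal I$. Lemma 1 provides $G$ with $\|\hat G(\bar m)-y\|_1<\epsilon$. The initial velocity of $m$ in (13) is then at distance less than $\epsilon$ from $x^0$, so Step 2 gives larger elements of $\mathcal I$.

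Thus $\mathcal I$ is unbounded. Along a sequence $\tau\to\infty$, there are matched pairs for which $m/\tau$ and $m'/\tau$ converge pointwise to the same array $x$. This array is nonzero at the selected sites.

*Step 4: Large inputs determine the covariance.* Let $V$ be a finite set of sites, and let $R_V$ be its covariance matrix. For $s\in\{0,1\}^V$, put

$$O_s=\{z\in\mathbb R^V:(2s_a-1)z_a\ge0\text{ for all }a\}.$$

The event $\{S_V=s\}$ lies between the events that $(D+m)_V$ belongs to two fixed translates of $O_s$. The Gaussian density therefore gives, along our sequence,

$$-\frac2{\tau^2}\log\mathbb P_m(S_V=s)\longrightarrow I_V(s):=\min_{z\in O_s}(z-x_V)^TR_V^{-1}(z-x_V).$$

So $I_V$ is the same for both systems.

Since $0\in O_s$, we have $I_V(s)\le q_V:=x_V^TR_V^{-1}x_V$. Equality holds exactly when $(2s_a-1)(R_V^{-1}x_V)_a\le0$ for all $a$. Hence $I_V$ determines $q_V$ and the signs of the entries of $R_V^{-1}x_V$.

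For $a\notin V$, put

$$\sigma_{a|V}^2=1-R_{aV}R_V^{-1}R_{Va},\qquad \zeta_{a|V}=\frac{x_a-R_{aV}R_V^{-1}x_V}{\sigma_{a|V}}.$$

Block inversion shows that $\zeta_{a|V}^2=q_{V\cup a}-q_V$, and that $\zeta_{a|V}$ has the sign of $(R_{V\cup a}^{-1}x_{V\cup a})_a$. Thus every $\zeta_{a|V}$ is the same for both systems.

Write the partial correlation of $D_a,D_b$ given $D_V$ as $\sin\vartheta$, with $|\vartheta|<\pi/2$. Then $\zeta_{b|V\cup a}=(\zeta_{b|V}-\zeta_{a|V}\sin\vartheta)/\cos\vartheta$, and likewise with $a,b$ exchanged. Therefore

$$\begin{pmatrix}\zeta_{a|V\cup b}\\ \zeta_{b|V}\end{pmatrix}=\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{pmatrix}\begin{pmatrix}\zeta_{a|V}\\ \zeta_{b|V\cup a}\end{pmatrix}.$$

If $\zeta_{a|V}\ne0$, this relation determines $\vartheta$.

Join distinct sites $a,b$ when $R_{ab}\ne0$. We prove by induction on the distance $p$ from $a$ to the support of $x$ that row $a$ of $R$ equals row $a$ of $R'$. Take a shortest path $a_0,\dots,a_p=a$ from the support, and let $V=\{a_0,\dots,a_{p-1}\}$, which is empty if $p=0$.

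On this path, $R$ is tridiagonal with nonzero adjacent entries, and $x$ is nonzero only at $a_0$. The corner entry of the inverse is $\pm\prod_jR_{a_ja_{j+1}}/\det R_{V\cup a}\ne0$. Hence $\zeta_{a|V}\ne0$. For every $b\notin V\cup a$, all terms on the right of

$$R_{ab}=R_{aV}R_V^{-1}R_{Vb}+\sigma_{a|V}\sigma_{b|V}\sin\vartheta$$

are now the same for both systems. The entries with $b\in V$ agree by the induction hypothesis.

Every group meets the support of $x$. By stationarity, every agent therefore has a site at finite distance from it. Using stationarity once more gives $R=R'$. Lemma 2 then gives $h=h'$. ∎

## Appendix D: Proof of Theorem 3

We need three lemmas.

**Lemma 5.** *For $R\in\Omega$, with the $\ell^1$ norm on $\theta$, the maps $\theta\mapsto\mathbb E_\theta F$ and $\theta\mapsto(\operatorname{Cov}_\theta(F,G^l))_{l\ge0}\in\ell^1$ are real analytic. So are their derivatives, regarded as operators from $\ell^\infty$ to $\mathbb R$ and to $\ell^\infty$.*

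*Proof.* On $N$ sites, let $\Sigma\succeq\sigma^2I$, and let $E$ be complex symmetric with operator norm at most $\epsilon\sigma^2$, where $\epsilon<1/2$. The Gaussian density formula with covariance $\Sigma+E$ is holomorphic in $E$. Its $L^1$ norm is at most $(1-2\epsilon)^{-N}$. Indeed, after reducing to $\Sigma=I$ and $\|E\|\le\epsilon$, we have $|\det(I+E)|\ge(1-\epsilon)^N$ and $\operatorname{Re}(I+E)^{-1}\succeq(1-2\epsilon)I$. A small $\ell^1$ perturbation of $R$ has small operator norm on every set of sites.

Expand $\Psi_F$ into its value at zero and the pieces $\Psi_F^{(d+1)}-\Psi_F^{(d)}$. Piece $d$ depends on at most $n|K|(2d+1)$ sites. It is $O(\kappa^d)$, as are its derivatives of order at most two. Choose $\epsilon$ so that the corresponding $L^1$ norm is $O(\kappa^{-d/4})$.

Summing the integrals of the pieces extends $\mathbb E\Psi_F$ boundedly and holomorphically to a complex ball. It also extends $\mathbb E\partial_a\partial_b\Psi_F$, with bound $C\kappa^{\max(d(a),d(b))/2}$. For $|F|\le1$, the radius and constants depend on $F$ only through $|K|$. They are therefore uniform over the products $FG^l$. This proves the claims about expectations and derivative operators.

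It remains to bound the covariances in $\ell^1$ on a complex ball. The pieces of the error in Lemma 3 iii) are $O(\kappa^{(d+l)/2})$, so that error contributes $O(\kappa^{l/2})$. The covariance of piece $d$ of $\Psi_F$ and piece $d'$ of $\Psi_{G^l}$ is $O(\kappa^{(d+d')/2})$. Their windows overlap for only $O(1+d+d')$ lags.

At the other lags, let $B_l$ be the cross block of the complex covariance between the two windows. Replace it by $\tau B_l$. The covariance of the pieces vanishes at $\tau=0$, and it obeys the same bound while $|\tau|\|B_l\|$ is below a fixed constant. By the Schwarz lemma, or trivially if $\|B_l\|$ exceeds that constant, its value at $\tau=1$ is $O(\kappa^{(d+d')/2}\|B_l\|)$.

Since $\sum_l\|B_l\|=O((1+d+d')^2)$, the total over $l,d,d'$ is bounded. A locally bounded map into $\ell^1$ with holomorphic coordinates is holomorphic. ∎

**Lemma 6.** *For every admissible $\theta$, there are observables $G_1,\dots,G_n$ and an integer $N$ such that the map*

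$$\Gamma=(\Gamma_0,\Gamma_1),\qquad \Gamma_0=\big(h,(R(l))_{0\le l\le N}\big),\qquad \Gamma_1=\big(\operatorname{Cov}(G_i^l,G_j)\big)_{i,j,\ l>N},$$

*has a derivative $\dot\Gamma$ at $\theta$ that is invertible on $\ell^\infty$. If $R$ decays exponentially, it is also invertible on $\ell^1$.*

*Proof.* By Lemma 1, choose $\hat G_i(0)$ within $\epsilon$ in $\ell^1$ of the unit vector at site $(0,i)$. By (2), the derivative of $\operatorname{Cov}(G_i^l,G_j)$ in the direction $\delta R$ is

$$\sum_{a,b}\delta R_{a+l,b}\,\hat G_{i,a}(0)\hat G_{j,b}(0)+\frac12\sum_{a,b}\delta R_{ab}\,\frac{\partial^2\operatorname{Cov}_m(G_i^l,G_j)}{\partial m_a\partial m_b}\bigg|_{m=0}.$$

The first term is a convolution operator within $O(\epsilon)$ of the identity in both norms.

Each second derivative is $O(\omega(l))$, by (6) and Cauchy's estimate. By Lemma 3 it is also $O(\kappa^{\max(d(a),d(b))})$, where distances are measured to the times used by $G_i^lG_j$. Taking the geometric mean shows that the absolute sum of these derivatives is $O(\sqrt{\omega(l)})$. This tends to zero, and it is summable in $l$ when $R$ decays exponentially.

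For small $\epsilon$ and then large $N$, the block of $\dot\Gamma$ on lags above $N$ is within $1/2$ of the identity. The full derivative is block triangular, and its other diagonal block is the identity. ∎

**Lemma 7.** *Let countably many real analytic functions be defined on an open subset of $\ell^1\times\mathbb R^d$. If the projection of their common zero set to $\ell^1$ has empty interior, it is negligible.*

*Proof.* Let $d=0$. Near a common zero, some function is not identically zero. Finitely supported vectors are dense, so one of its coordinate partial derivatives is nonzero at that point. Taking one of least order places the point in a set $\{g=0,\ \partial_eg\ne0\}$. Here $g$ is one of the functions or one of their partial derivatives, and $e$ is a coordinate. These sets are thin, and there are countably many.

Let $d\ge1$, and consider a common zero $(R,y)$. If all $y$-derivatives of all the functions vanish there, then $(R,y_0)$ is a common zero for some rational $y_0$. The case $d=0$ covers these points.

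Otherwise the point lies in a set $\{g=0,\ \partial_{y_j}g\ne0\}$. By the implicit function theorem, countably many analytic graphs cover this set, each expressing $y_j$ through the other variables. Substitution lowers $d$ by one and does not enlarge the projection. Induction completes the proof. ∎

**Proof of Theorem 3.** Let $\mathcal B$ be the set of admissible $R$ for which some $(h,R)$ is not identifiable. Covariances with no zero free entry and without exponential decay are dense in $\Omega$. By Theorem 2, $\mathcal B\cap\Omega$ therefore has empty interior.

The covariances with a zero free entry form a negligible set. Every other $R\in\mathcal B$ decays exponentially, by Theorem 2. By (12), so does the covariance of each competitor.

It thus suffices to consider pairs $\theta\ne\theta'$ with equal laws and exponentially decaying covariances. Since $\ell^1$ is separable, it suffices to work near one such pair.

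Choose $\Gamma$ from Lemma 6 at $\theta'$. By Lemma 5 and the inverse function theorem, $\Gamma$ has a local analytic inverse in $\ell^1$. Equal laws have equal values of $\Gamma_1$. Every nearby pair with equal laws therefore satisfies

$$\theta'=\Xi(R,y):=\Gamma^{-1}\big(y',\Gamma_1(h,R)\big),\qquad y=(h,y'),\quad y'=\Gamma_0(\theta').$$

The variable $y$ is finite-dimensional. Restrict $(R,y)$ to an open neighborhood on which $\Xi(R,y)\ne(h,R)$. The functions

$$\mathbb E_{(h,R)}F_q-\mathbb E_{\Xi(R,y)}F_q,\qquad q\ge1,$$

are analytic there, and their common zeros project into $\mathcal B\cap\Omega$. By Lemma 7, this projection is negligible. ∎

## Appendix E: Proof of Theorem 4

*Part i).* By Lemma 6, $\dot\Gamma_1$ has a finite-dimensional kernel and a bounded right inverse on $\ell^\infty$. By regularity, finitely many of the functionals $\dot{\mathbb E}F_q$ have no common nonzero null vector in that kernel. Hence, for some $q_1$,

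$$\|\delta\|\le C\Big(\|\dot\Gamma_1\delta\|_\infty+\max_{q\le q_1}|\dot{\mathbb E}F_q[\delta]|\Big).$$

After a common time shift, each $G_i$ is a finite linear combination of the $F_q$. Taking $\delta=\theta-\theta^*$ and using (7) gives $\|\delta\|\le CQ(\theta)+C\|\delta\|^2$. The last term can be absorbed when $\delta$ is small.

*Part ii), white noise.* Let $R=I$, and order the sites by time and then by agent. For $a=(k,i)$, the score of the input $m_a$ is

$$\xi_a=\big(S_a-\Phi(h_i(S_{k-1}))\big)\,\chi(h_i(S_{k-1})),\qquad \chi=\frac{\phi}{\Phi(1-\Phi)}.$$

The scores are martingale differences, and those at time $k$ are independent given the past. Differentiating the transition probabilities turns (2) into

$$\dot{\mathbb E}F[\delta]=\sum_{a=(k,i)}\mathbb E[F\xi_a\,\delta h_i(S_{k-1})]+\sum_{b<a}\delta R_{ab}\,\mathbb E[F\xi_a\xi_b].$$

Suppose that this vanishes for all $F$. Put $\xi_a^*=\xi_a/\mathbb E[\xi_a^2\mid S_{k-1}]$. Take $a=(0,i)$ and $F=\xi_a^*H$, where $H$ depends on earlier sites. We obtain

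$$\mathbb E[H\,\delta h_i(S_{-1})]+\sum_{b<a}\delta R_{ab}\,\mathbb E[H\xi_b]=0.\tag{15}$$

Use $H=\mathbb I[S_{-2}=s]\prod_{j\in U}\xi^*_{(-1,j)}$ for sets $U$ of agents. The cases $|U|\ge2$ show that $\delta h_i$ is orthogonal, under a nondegenerate product measure, to all products of two or more distinct centered coordinates. So it is affine, say $\delta h_i(s)=\beta_0+\sum_j\beta_js_j$. The case $U=\{j\}$ gives

$$\frac{\beta_j}{\chi(h_j(s))}+\delta R_{ij}(1)=0\quad\text{for all }s.$$

The function $\phi/(1-\Phi)$ is strictly convex [17]. Thus $\chi=\phi/\Phi+\phi/(1-\Phi)$ is even and strictly increasing on $[0,\infty)$. Since $|h_j|$ is not constant, $\beta_j=0$.

Taking $H=1$ in (15) now gives $\beta_0=0$, and taking $H=\xi_b^*$ gives $\delta R_{ab}=0$. So $(h,I)$ is regular.

*Part ii), general $R$.* Near any point of $\Omega$, the operator $\dot\Gamma$ is invertible on $\ell^\infty$ and analytic in $R$, by Lemmas 5 and 6. Applying its inverse to the coordinate vectors of $\Gamma_0$ gives an analytic basis $\delta_1(R),\dots,\delta_d(R)$ of $\ker\dot\Gamma_1$.

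Every direction that annihilates (2) lies in this kernel. So regularity fails exactly when all $d\times d$ minors of $(\dot{\mathbb E}F_q[\delta_j(R)])_{q,j}$ vanish. The nonregular set is therefore locally the common zero set of analytic functions, and it is closed.

By the identity theorem, its interior is both open and closed in $\Omega$. The set $\Omega$ is connected and contains the regular point $I$, so this interior is empty. Lemma 7 shows that the nonregular set is negligible. ∎

## Appendix F: Proofs of Theorems 5 and 6

For Theorem 5 we may decrease $\alpha$, so assume that $\alpha\ne1$. Put $\beta=\min(\alpha,1)$. We first show that

$$\epsilon_k:=\|\hat\Lambda_k-\Lambda(\theta^*)\|_*=O\big(k^{-\beta/2}\sqrt{\log k}\big)\quad\text{almost surely}.\tag{16}$$

By Theorem 1, replacing the data by the stationary solution changes $O(\sqrt k)$ terms in each average used. We may therefore work with that solution. Let $H$ be one of the observables used at time $k$, and let $q$ be its larger word index. It depends on at most $2q$ times.

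Condition on $X$ and reveal the relevant states successively. There are at most $3k$ of them. Two continuations driven by the same $W$ agree from the next reset on. Hence the increments of the Doob martingale of $\bar H_k$ are bounded by $Cq/k$. Azuma's inequality [18] gives

$$\mathbb P\big(|\bar H_k-\mathbb E[\bar H_k\mid X]|>Cq\,x\big)\le2e^{-kx^2}.$$

By Lemma 3, the gradient $g$ of $\mathbb E[\bar H_k\mid X]$ satisfies $\|g\|_\infty\le C^q/k$ and $\|g\|_1\le C^q$. Thus

$$g^T\Sigma g\le C^q\Big(\frac1k\sum_{|l|\le k}|R^*(l)|+\sup_{l>k}|R^*(l)|\Big)\le C^qk^{-\beta}.$$

The Gaussian concentration inequality [18] states that a function with $g^T\Sigma g\le v$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2v)}$. Combining the two bounds,

$$\mathbb P\big(|\bar H_k-\mathbb EH|>C^qx\big)\le4e^{-k^\beta x^2}.$$

Take $x=2k^{-\beta/2}\sqrt{\log k}$. There are $O(k)$ statistics, and $C^q/q!$ is bounded. The Borel–Cantelli lemma gives the bound in (16) for all retained entries.

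The omitted entries with $q>\log k$ contribute at most $1/q!=o(1/k)$. Those with $l>\sqrt k$ contribute $O(k^{-\alpha/2})$, by (6). This proves (16).

Let $M^*$ be the least index with $\theta^*\in\mathcal K_{M^*}$. By (7), $Q$ is continuous on each $\mathcal K_M$. By identifiability and compactness, its minimum on $\mathcal K_M$ is positive for $M<M^*$. Since $|Q_k-Q|\le\epsilon_k=o(1/\log k)$, eventually $M_k=M^*$. From then on,

$$Q(\hat\theta_k)\le Q_k(\hat\theta_k)+\epsilon_k\le Q_k(\theta^*)+\epsilon_k=2\epsilon_k.$$

The only zero of $Q$ in the compact set $\mathcal K_{M^*}$ is $\theta^*$, which proves Theorem 5. Theorem 4 i) and (16) then prove Theorem 6. ∎

## References

[1] Y. Xing, X. He, H. Fang, and K. H. Johansson, "Recursive network estimation from binary-valued observation data," arXiv:1912.02245, 2019.

[2] J. H. Macke, P. Berens, A. S. Ecker, A. S. Tolias, and M. Bethge, "Generating spike trains with specified correlation coefficients," *Neural Computation*, vol. 21, 2009.

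[3] J. J. Heckman, "Heterogeneity and state dependence," in *Studies in Labor Markets*. University of Chicago Press, 1981.

[4] C. F. Manski, "Identification of endogenous social effects: The reflection problem," *Review of Economic Studies*, vol. 60, 1993.

[5] C. R. Shalizi and A. C. Thomas, "Homophily and contagion are generically confounded in observational social network studies," *Sociological Methods & Research*, vol. 40, 2011.

[6] L. Y. Wang, G. G. Yin, J.-F. Zhang, and Y. Zhao, *System Identification with Quantized Observations*. Birkhäuser, 2010.

[7] G. Franchi and L. Truquet, "Theory and inference for multivariate autoregressive binary models with an application to absence-presence data in ecology," arXiv:2407.10260, 2024.

[8] R. M. de Jong and T. Woutersen, "Dynamic time series binary choice," *Econometric Theory*, vol. 27, 2011.

[9] A. Torgovitsky, "Nonparametric inference on state dependence in unemployment," *Econometrica*, vol. 87, 2019.

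[10] S. Khan, M. Ponomareva, and E. Tamer, "Identification of dynamic binary response models," *Journal of Econometrics*, vol. 237, 2023.

[11] E. Slud, "Clipped Gaussian processes are never M-step Markov," *Journal of Multivariate Analysis*, vol. 29, 1989.

[12] M. S. Taqqu, "Weak convergence to fractional Brownian motion and to the Rosenblatt process," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 31, 1975.

[13] G. Chamberlain, "Asymptotic efficiency in semi-parametric models with censoring," *Journal of Econometrics*, vol. 32, 1986.

[14] N. Aronszajn, "Differentiability of Lipschitzian mappings between Banach spaces," *Studia Mathematica*, vol. 57, 1976.

[15] C. Houdré, V. Pérez-Abreu, and D. Surgailis, "Interpolation, correlation identities, and inequalities for infinitely divisible variables," *Journal of Fourier Analysis and Applications*, vol. 4, 1998.

[16] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, vol. 34, 1973.

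[17] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Annals of Mathematical Statistics*, vol. 24, 1953.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
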